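# ProbeElim: A Short Proof of Oracle-Efficient $\widetilde O(d\sqrt T)$ Regret in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The GWidExplore paper (Anonymous, 2026) shows that contextual linear bandits with oblivious convex action sets admit $\widetilde O(d\sqrt T)$ regret with polylogarithmically many linear optimizations per round. Its proof uses generic chaining, the majorizing measure theorem, the Gaussian Poincaré inequality, median-of-means estimation, martingale concentration, and a coupling. We obtain the same guarantee, under the same assumptions and with a slightly smaller logarithmic factor, using none of these tools. The main step is an inequality, proved by one random rotation, that bounds a seminorm of a Gaussian vector by its values on a few independent copies. It follows that layered elimination need not find the most uncertain action: the most uncertain among a few maximizers of random linear objectives is enough. The proof is self-contained, and its only probabilistic inequalities are those of Jensen and Markov. A short additional argument proves the theorem for GWidExplore itself.

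## 1 Introduction

In a contextual linear bandit, a learner repeatedly picks an action from a changing set $A_t\subseteq\mathbb R^d$ and receives a noisy linear reward. Classical algorithms with $\widetilde O(d\sqrt T)$ regret maximize an objective containing the uncertainty $\|x\|_{V^{-1}}$, where $V$ is a design matrix. This can be intractable even when linear optimization over $A_t$ is easy. Agrawal and Goyal (2014) asked whether an efficient algorithm can reach the same rate. Anonymous (2026, Theorem 3.5) answered this for compact convex action sets fixed in advance. To our knowledge, theirs is the only existing proof.

That proof is organized around the Gaussian width of the surviving actions. The width is an expectation, and it must be related separately to the regression error, to a computable estimate, and to the progress of exploration. Each relation needs its own concentration argument.

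We bypass the width. Draw logarithmically many vectors $g_i\sim\mathcal N(0,V^{-1})$, called *probes*, and maximize each objective $\pm g_i$ over the surviving set $K$. Let $x$ be the returned point of largest $V^{-1}$-norm. We show directly that, with high probability,

$$\max_{y\in K}|\langle\hat\theta-\theta,y\rangle|\le\widetilde O(\sqrt d)\,\|x\|_{V^{-1}}.\tag{1.1}$$

A confidence ellipsoid gives this bound when $x$ is the most uncertain point of all of $K$. Our $x$ may be far less uncertain, but (1.1) is all that layered elimination needs. The table compares the two proofs.

| Step | Anonymous (2026) | Section 5 |
|---|---|---|
| Confidence bound | Generic chaining, majorizing measures | Jensen's inequality, one rotation |
| Width estimation | Gaussian Poincaré, median-of-means | Not needed |
| Exploration count | Expected progress, martingale concentration | Deterministic determinant bound |
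| History-dependent noise | Coupling of two runs | Likelihood ratio at most $e$ |

Section 3 states the theorem, Section 4 gives the simplified algorithm, and Section 5 contains its complete analysis. Section 6 is needed only to obtain the guarantee for the original algorithm as well.

## 2 Related Work

**Oracle-efficient linear bandits.** The efficient algorithms of Dani et al. (2008) and Agrawal and Goyal (2014) have $\widetilde O(d^{3/2}\sqrt T)$ regret. The theorem proved here is due to Anonymous (2026). We keep three of their design ideas: exploring with maximizers of Gaussian objectives, filtering with one halfspace per layer, and rounding rewards to one bit to neutralize history-dependent noise. Gopalan (2026) obtains $O(d\sqrt T)$ expected regret with one oracle call per round, for a fixed action set.

**Layering.** Separating the data into layers, so that no layer's design depends on its own rewards, is due to Auer (2002); see also Chu et al. (2011). Our elimination and counting steps are the standard ones for such algorithms, with the determinant argument of Dani et al. (2008).

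**Gaussian comparison.** The confidence bound of Anonymous (2026) adapts the chaining argument of Katz-Samuels et al. (2020). Our Lemma 5.2 instead uses classical symmetrization and the comparison of random signs with Gaussians (Ledoux and Talagrand, 1991). It is a bounded-response version of inequality (14) of Gopalan (2026), who also absorbs the ridge bias by symmetry. We include its short proof.

**Random probes.** Rotating independent Gaussian copies to control a seminorm goes back to Fernique (1970). Certifying an error with a few random test vectors is familiar in numerical linear algebra (Dixon, 1983; Halko et al., 2011). Lemma 5.1 is in this spirit, although we have not seen it stated. Our contribution is its use to obtain (1.1), together with the resulting exploration rule and proof.

## 3 Problem Setup and Main Result

**Notation.** Write $\mathbb B^d$ for the Euclidean unit ball and $\|x\|_M=\sqrt{x^\top Mx}$. Logarithms without a subscript are natural, and $C$ denotes universal constants.

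**Protocol and regret.** In round $t=1,\dots,T$, the learner is given $A_t$, plays $X_t\in A_t$, and sees $Y_t=\langle\theta,X_t\rangle+\eta_t$. The *gap* of $x\in A_t$ is $\max_{y\in A_t}\langle\theta,y-x\rangle$. The regret $R_T$ is the sum of the gaps of the played actions. The learner knows $d,T,\sigma,\delta$, and each of its random draws is independent of everything realized earlier. The assumptions are those of Anonymous (2026).

**Assumption 3.1** (Bounded parameter). The vector $\theta\in\mathbb B^d$ is deterministic.

**Assumption 3.2** (Oblivious action sets). The sets $A_t\subseteq\mathbb B^d$ are deterministic, nonempty, compact, and convex.

**Assumption 3.3** (Sub-Gaussian noise). Let $\mathcal F_t$ contain everything realized before $\eta_t$, including $X_t$. Then $\mathbb E[\eta_t\mid\mathcal F_t]=0$ and $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_t]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

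**Assumption 3.4** (Linear-optimization oracle). One oracle call maximizes a linear function over a nonempty intersection of $A_t$ with finitely many halfspaces. The returned point depends deterministically and measurably on the query. Real arithmetic, matrix factorizations, and Gaussian and uniform draws are exact.

**Main result.** Put
$$\Lambda=\log\frac{64\,T(2+\lceil\log_2T\rceil)}{\delta}.$$

**Theorem 3.5** (Main result). *Let $d\ge1$, $T\ge2$, $\sigma\ge0$, and $\delta\in(0,1/2)$. Under Assumptions 3.1–3.4, both ProbeElim (Section 4) and GWidExplore (Section 6) satisfy the following.*

(i) (Regret) *With probability at least $1-\delta$,*
$$R_T\le C(1+\sigma)\,\Lambda\sqrt{\log(1+T/d)+\Lambda/d}\cdot d\sqrt T.$$

(ii) (Complexity) *Every round uses at most $C\log T\cdot\log\frac{T\log T}{\delta}$ oracle calls, each with at most $\lceil\log_2T\rceil$ halfspaces. Its remaining computation is polynomial in $d$ and $\log(T/\delta)$.*

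*For ProbeElim, the bound in* (i) *improves to*
$$R_T\le1500\,(1+\sigma)\sqrt{\Lambda\,\log T\,\log(1+T/d)}\cdot d\sqrt T.\tag{3.1}$$

## 4 Algorithm

ProbeElim passes each action set through layers $\ell=0,\dots,L$. Each layer uses probes to find one candidate action. It plays the candidate if the candidate is uncertain enough. Otherwise it discards the actions with low estimated reward and hands the rest to the next layer.

### 4.1 Notation and Parameters

Set
$$B=1+\sigma\sqrt{2\log T},\qquad L=\lceil\log_2T\rceil,\qquad m=10+\Big\lceil\log_2\frac{TL}{\delta}\Big\rceil,\qquad\beta=18B\sqrt{md},\qquad\varepsilon_\ell=2^{-\ell}.$$

To *round* a reward $Y$, draw $U$ uniformly from $[-B,B]$ and return $Z=B$ if $U\le Y$ and $Z=-B$ otherwise. Then $\mathbb E[Z\mid Y]$ equals $Y$ clipped to $[-B,B]$.

### 4.2 Algorithm Description

Layer $\ell$ stores $V_\ell$ and $b_\ell$, initially $I_d$ and $0$. Its estimate is $\hat\theta_\ell=V_\ell^{-1}b_\ell$. In statements about round $t$, these symbols denote the values at the start of that round.

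**Algorithm 1** (ProbeElim, round $t$). Set $K_{t,0}=A_t$. For $\ell=0,1,\dots,L$:

1. *Probe.* Draw independent $G_{t,\ell,1},\dots,G_{t,\ell,m}\sim\mathcal N(0,I_d)$ and put $g_i=V_\ell^{-1/2}G_{t,\ell,i}$. Maximize each of the $2m$ objectives $\pm g_i$ over $K_{t,\ell}$. Let $x_{t,\ell}$ be the first returned point of largest $V_\ell^{-1}$-norm.

2. *Play* if $\beta\|x_{t,\ell}\|_{V_\ell^{-1}}>\varepsilon_\ell$ or $\ell=L$. Choose $X_t=x_{t,\ell}$ and round $Y_t$ to $Z_t$ with a fresh uniform $U_{t,\ell}$. Add $X_tX_t^\top$ to $V_\ell$, add $Z_tX_t$ to $b_\ell$, and end the round.

3. *Filter* otherwise:
$$K_{t,\ell+1}=\Big\{x\in K_{t,\ell}:\ \langle\hat\theta_\ell,x\rangle\ge\max_{y\in K_{t,\ell}}\langle\hat\theta_\ell,y\rangle-2\varepsilon_\ell\Big\}.\tag{4.1}$$

The maximizer in (4.1) survives, so every $K_{t,\ell}$ is nonempty and compact.

## 5 Analysis

We first study the *noiseless run*, in which the algorithm keeps its parameters but every $\eta_t$ is zero. Its rounded rewards are still random. Lemma 5.6 then transfers the result to general noise.

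### 5.1 A few probes bound the regression error

Fix a nonempty compact $K\subseteq\mathbb R^d$, a positive definite $V$, and any integer $m\ge10$. Let $g_0,\dots,g_m\sim\mathcal N(0,V^{-1})$ be independent, and define
$$N(v)=\max_{x\in K}|\langle v,x\rangle|,\qquad S=\Big(\sum_{i=1}^mN(g_i)^2\Big)^{1/2}.$$
The sum omits $g_0$.

**Lemma 5.1** (Rotation). *If $K\ne\{0\}$, then $\mathbb E\big[(N(g_0)/S)^{m-2}\big]\le m/2$.*

*Proof.* Let $\Gamma$ be the matrix with rows $g_0^\top,\dots,g_m^\top$. Let $y=(y_0,\dots,y_m)$ be a longest vector in $\Gamma K\subseteq\mathbb R^{m+1}$; it is almost surely nonzero. Since $N(g_i)$ is the largest absolute $i$-th coordinate in $\Gamma K$, we have $|y_i|\le N(g_i)\le\|y\|$. Hence
$$\frac{N(g_0)}{S}\le\Big(1-\frac{y_0^2}{\|y\|^2}\Big)^{-1/2}.$$

Apply this to $O\Gamma$, where $O$ is an independent uniformly random orthogonal matrix. The matrix $O\Gamma$ has the same law as $\Gamma$. For fixed $\Gamma$, the vector $Oy$ is longest in $O\Gamma K$, and $\omega=Oy/\|y\|$ is uniform on the unit sphere of $\mathbb R^{m+1}$. Its coordinate $\omega_0$ has density proportional to $(1-s^2)^{(m-2)/2}$ on $[-1,1]$. The expectation in the lemma is therefore at most
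$$\mathbb E\big[(1-\omega_0^2)^{-(m-2)/2}\big]=\frac1{\int_0^1(1-s^2)^{(m-2)/2}\,ds}\le\frac1{\int_0^1(1-s)^{(m-2)/2}\,ds}=\frac m2.\qquad\blacksquare$$

Now fix $x_1,\dots,x_n\in\mathbb B^d$ and $B\ge1$. Let $Z_1,\dots,Z_n\in[-B,B]$ be independent of each other and of the probes, with $\mathbb EZ_s=\langle\theta,x_s\rangle$. Take
$$V=I_d+\sum_{s=1}^nx_sx_s^\top,\qquad\hat\theta=V^{-1}\sum_{s=1}^nZ_sx_s.$$

**Lemma 5.2** (Gaussian comparison). *For every even convex $\Phi:\mathbb R^d\to[0,\infty)$, we have $\mathbb E\Phi(\hat\theta-\theta)\le\mathbb E\Phi(3Bg_0)$.*

*Proof.* We have $\hat\theta-\theta=V^{-1}\big(\sum_{s=1}^n(Z_s-\mathbb EZ_s)x_s-\theta\big)$. Put $x_0=\theta$, $D_0=-1$, and $D_s=Z_s-Z_s'$ for independent copies $Z'_s$. By Jensen's inequality,
$$\mathbb E\Phi(\hat\theta-\theta)\le\mathbb E\Phi\Big(V^{-1}\sum_{s=0}^nD_sx_s\Big).$$

The variables $D_1,\dots,D_n$ are independent and symmetric, and $\Phi$ is even. So the right side does not change when $D_0,\dots,D_n$ are multiplied by arbitrary signs. Use the signs of independent standard normals $\gamma_s$. Since $\operatorname{sgn}\gamma_s=\sqrt{\pi/2}\,\mathbb E[\gamma_s\mid\operatorname{sgn}\gamma_s]$, Jensen's inequality bounds the right side by
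$$\mathbb E\Phi\Big(\sqrt{\pi/2}\;V^{-1}\sum_{s=0}^n\gamma_sD_sx_s\Big).$$

We have $|D_s|\le2B$ and $\sum_{s=0}^nx_sx_s^\top\preceq V$. Given the $D_s$, the argument of $\Phi$ is thus a centered Gaussian with covariance at most $2\pi B^2V^{-1}\preceq9B^2V^{-1}$. Add a conditionally independent centered Gaussian with the missing covariance and apply Jensen's inequality once more. $\blacksquare$

**Corollary 5.3** (Probe bound). $\mathbb P\big(N(\hat\theta-\theta)>9BS\big)\le2^{-m}$.

*Proof.* The case $K=\{0\}$ is trivial. Otherwise take $\Phi=N^{m-2}$. Since $S$ is independent of $\hat\theta$ and of $g_0$, the two lemmas give
$$\mathbb E\Big[\Big(\frac{N(\hat\theta-\theta)}{3BS}\Big)^{m-2}\Big]\le\frac m2.$$
By Markov's inequality the probability is at most $(m/2)3^{2-m}$, which is at most $2^{-m}$ for $m\ge10$. $\blacksquare$

We now return to the algorithm and prove (1.1).

**Lemma 5.4** (Confidence). *In the noiseless run, with probability at least $1-\delta/e$, every reached pair $(t,\ell)$ with $\ell<L$ satisfies*
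$$\max_{x\in K_{t,\ell}}|\langle\hat\theta_\ell-\theta,x\rangle|\le\beta\,\|x_{t,\ell}\|_{V_\ell^{-1}}.$$

*Proof.* Generate all draws in advance and fix $(t,\ell)$. Condition on all draws of layers $0,\dots,\ell-1$, and on the Gaussian draws of layer $\ell$ before round $t$.

The action sets are deterministic, the rewards are noiseless, and no layer reads the state of a later layer. The conditioning therefore determines which rounds $s$ reach layer $\ell$, and their sets $K_{s,\ell}$. Layer $\ell$ decides whether and what to play using only $K_{s,\ell}$, $V_\ell$, and its Gaussian draws. By induction on $s$, the conditioning also determines the rounds $s<t$ in which it plays, and their actions $X_s$.

The corresponding $Z_s$ are functions of the distinct uniforms $U_{s,\ell}$, on which we have not conditioned. They are thus independent of each other and of the current probes. Their means are $\langle\theta,X_s\rangle$, because $B\ge1$. So if round $t$ reaches layer $\ell$, Corollary 5.3 applies with $K=K_{t,\ell}$ and $V=V_\ell$.

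Each $N(g_i)$ is attained at one of the $2m$ returned points. Cauchy–Schwarz therefore gives
$$S^2\le\|x_{t,\ell}\|_{V_\ell^{-1}}^2\cdot\chi,\qquad\text{where }\chi=\sum_{i=1}^m\|G_{t,\ell,i}\|^2.$$
Since $\mathbb Ee^{3\chi/8}=2^{md}$, Markov's inequality gives $\mathbb P(\chi>4md)\le(2e^{-3/2})^{md}\le2^{-m}$. When $\chi\le4md$, we have $9BS\le\beta\|x_{t,\ell}\|_{V_\ell^{-1}}$. Summing over $(t,\ell)$, the total failure probability is at most $2TL\,2^{-m}\le\delta/e$. $\blacksquare$

### 5.2 Surviving actions have small gaps

On the event of Lemma 5.4, every filtering step satisfies
$$\langle\hat\theta_\ell-\theta,x-y\rangle\le2\varepsilon_\ell\qquad\text{for all }x,y\in K_{t,\ell}.\tag{5.1}$$

**Lemma 5.5** (Elimination). *If* (5.1) *holds at every filtering step, then every action in a reached set $K_{t,\ell}$ has gap at most $8\varepsilon_\ell$.*

*Proof.* The set $K_{t,0}$ contains an optimal action $x^*$, and its gaps are at most $2$. Suppose that $x^*\in K_{t,\ell}$ and layer $\ell$ filters. Every $x\in K_{t,\ell}$ satisfies
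$$\langle\hat\theta_\ell,x-x^*\rangle\le\langle\theta,x-x^*\rangle+2\varepsilon_\ell\le2\varepsilon_\ell,$$
so $x^*$ survives. Every survivor $x$ satisfies
$$\langle\theta,x^*-x\rangle\le\langle\hat\theta_\ell,x^*-x\rangle+2\varepsilon_\ell\le4\varepsilon_\ell=8\varepsilon_{\ell+1}.$$
Induction on $\ell$ completes the proof. $\blacksquare$

### 5.3 Counting plays and summing the regret

Let $n_\ell$ be the number of updates of layer $\ell$. For $\ell<L$, each update multiplies $\det V_\ell$ by
$$1+\|X_t\|_{V_\ell^{-1}}^2>1+\varepsilon_\ell^2/\beta^2\ge\exp\big(\varepsilon_\ell^2/(2\beta^2)\big).$$
Since $\operatorname{tr}V_\ell\le d+T$, the arithmetic–geometric mean inequality gives
$$\log\det V_\ell\le d\log(1+T/d).\tag{5.2}$$
Hence, deterministically, $n_\ell\le M/\varepsilon_\ell^2$ for $\ell<L$, where $M=2\beta^2d\log(1+T/d)\ge1$.

Put $\varepsilon=\sqrt{M/T}$, so that $\varepsilon\ge\varepsilon_L$. By Lemmas 5.4 and 5.5, with probability at least $1-\delta/e$ the noiseless run has
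$$R_T\le8T\varepsilon+\sum_{\ell:\,\varepsilon_\ell>\varepsilon}\frac{8M}{\varepsilon_\ell}\le8T\varepsilon+\frac{16M}\varepsilon=24\sqrt{MT}\le611\,Bd\sqrt{mT\log(1+T/d)}.\tag{5.3}$$

### 5.4 Noise multiplies probabilities by at most $e$

**Lemma 5.6** (Transfer). *Suppose a learner uses rewards only through their rounded values, with $B\ge1+\sigma\sqrt{2\log T}$. Under Assumption 3.3, any event determined by its actions is at most $e$ times as likely as in its noiseless run.*

*Proof.* If $\sigma=0$, the noise vanishes almost surely. Otherwise put $r=B-1\ge\sigma$, $\lambda=r/\sigma^2$, and $\mu_t=\langle\theta,X_t\rangle\in[-1,1]$. Clipping moves $Y_t$ by at most $(|\eta_t|-r)_+\le e^{\lambda(|\eta_t|-r)}/(e\lambda)$. Using $\mathbb E[e^{\lambda|\eta_t|}\mid\mathcal F_t]\le2e^{\sigma^2\lambda^2/2}$, we get
$$\big|\mathbb E[Z_t\mid\mathcal F_t]-\mu_t\big|\le\frac{2\sigma^2}{er}\,e^{-r^2/(2\sigma^2)}\le\frac rT.$$
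Since $B\pm\mu_t\ge r$,
$$\mathbb P(Z_t=\pm B\mid\mathcal F_t)=\frac{B\pm\mathbb E[Z_t\mid\mathcal F_t]}{2B}\le\Big(1+\frac1T\Big)\frac{B\pm\mu_t}{2B}.$$
The last fraction is the corresponding probability in the noiseless run.

Let $W_t$ list the learner's draws in round $t$ before it plays, and consider the transcript $(W_1,Z_1,\dots,W_T,Z_T)$. Its entries up to $W_t$ are $\mathcal F_t$-measurable and determine $X_t$. Given the preceding entries, $W_t$ has the same law in both runs, and the law of $Z_t$ is at most $1+1/T$ times its noiseless law. The likelihood ratio of the transcript is therefore at most $(1+1/T)^T\le e$. $\blacksquare$

**Proof of Theorem 3.5 for ProbeElim.** By Lemma 5.6, the bound (5.3) holds under the actual noise with probability at least $1-\delta$. Substituting $m\le3\Lambda$ and $B\le(1+\sigma)\sqrt{2\log T}$ gives (3.1). This implies (i), because $\log T\le\Lambda$.

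A round makes at most $(L+1)(2m+1)\le C\Lambda\log T$ oracle calls, each with at most $L$ halfspaces, and $\Lambda\le C\log\frac{T\log T}\delta$. The other work consists of $O(L)$ matrix factorizations and $O(Lm)$ matrix–vector products. This proves (ii). $\blacksquare$

## 6 Analysis of the Original Algorithm

**The algorithm.** GWidExplore has a universal threshold constant $C_\star$, defined through chaining constants, which may be replaced by any upper bound (Anonymous, 2026, Remark 4.3). We show that every fixed $C_\star\ge1$ works. In this section $B$ and $L$ take their original values. Put
$$B=1+\sigma\sqrt{2\Lambda},\qquad H=(1+B)\sqrt\Lambda,\qquad\mathcal C_T=d\log(1+T/d)+\Lambda,\qquad Q=H\sqrt{d\,\mathcal C_T}.$$
Since $H\le2(1+\sigma)\Lambda$, part (i) follows from $R_T\le CQ\sqrt T$. If $Q>\sqrt T$, the algorithm plays arbitrarily with one oracle call per round, and $R_T\le2T\le2Q\sqrt T$. Otherwise put
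$$L=\Big\lfloor\log_2\frac{\sqrt T}Q\Big\rfloor,\qquad\tau_\ell=\frac{\varepsilon_\ell}{64C_\star H},\qquad\alpha=\frac\delta{16T(L+1)},\qquad k=\Big\lceil\log_2\frac2\alpha\Big\rceil+1.$$
Then $4^{-k}\le\alpha$ and $\log(4/\alpha)\le\Lambda$, and so $2\le k\le2\Lambda$.

The layer states, rounding, and filter (4.1) are as in Section 4. At a reached layer, let $N(v)=\max_{x,y\in K_{t,\ell}}\langle v,x-y\rangle$. The algorithm draws $2k-1$ blocks of $128$ probes, averages $N$ over each block, and takes the median $\widehat w$ of the averages.

- If $\widehat w>\tau_\ell$, it draws a fresh probe $g$, plays its maximizer or minimizer over $K_{t,\ell}$ according to a fair coin, and updates layer $\ell$.
- Otherwise it filters if $\ell<L$. If $\ell=L$, it plays a maximizer of $\hat\theta_L$ over $K_{t,L}$ and makes no update.

By Lemma 5.6, it suffices to bound the regret of the noiseless run with failure probability $\delta/e$.

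**Filtering is safe.** Condition as in Lemma 5.4, including also the layer's earlier coins. Corollary 5.3 then applies to the set $K_{t,\ell}-K_{t,\ell}$ and any fixed collection of $8k$ probes from the blocks.

Split each block into $16$ groups of eight. There are at most $4^k16^k=2^{6k}$ ways to select $k$ groups from distinct blocks. Except with probability $2^{6k}2^{-8k}\le\alpha$, the bound $N(\hat\theta_\ell-\theta)\le9BS$ holds for all these selections.

At least $k$ blocks have average at most $\widehat w$. Each of them contains a group whose values sum to at most $8\widehat w$. Selecting these groups gives $S\le8\sqrt k\,\widehat w$. At a filtering step, therefore,
$$N(\hat\theta_\ell-\theta)\le72B\sqrt{2\Lambda}\,\tau_\ell\le102H\tau_\ell\le2\varepsilon_\ell,$$
which is (5.1).

**Updates are few.** Let $w=\mathbb E_gN(g)$ be the width at the current layer. By Markov's inequality, a block average exceeds $16w$ with probability at most $1/16$. Thus $\mathbb P(\widehat w>16w)\le4^k16^{-k}\le\alpha$. Outside these events, every update has $w>\tau_\ell/16$.

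Condition on the history up to a decision to update, and put $u=\|X_t\|^2_{V_\ell^{-1}}\le1$. As in Anonymous (2026), the fair coin and Cauchy–Schwarz give
$$w\le2\,\mathbb E\big[\|g\|_{V_\ell}\sqrt u\big]\le2\sqrt{d\,\mathbb Eu}.$$
Hence $\mathbb E[(1+u)^{-1}]\le1-\mathbb Eu/2\le e^{-w^2/(8d)}$. The update multiplies $\det V_\ell$ by $1+u$. So, with the sum running over the layer's updates, $\exp\big(\sum w^2/(8d)\big)/\det V_\ell$ is a supermartingale starting at $1$.

By Markov's inequality and (5.2), the final sum satisfies $\sum w^2\le8d\,\mathcal C_T$ except with probability $\alpha$. Together with $w>\tau_\ell/16$, this gives $n_\ell\le CC_\star^2Q^2/\varepsilon_\ell^2$.

**Proof of Theorem 3.5 for GWidExplore.** The failure probabilities above total at most $3T(L+1)\alpha<\delta/e$. Outside these failures, Lemma 5.5 and $Q/\sqrt T\le\varepsilon_L<2Q/\sqrt T$ give
$$R_T\le8T\varepsilon_L+\sum_{\ell=0}^L8\varepsilon_\ell n_\ell\le CC_\star^2\,Q\sqrt T.$$
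Lemma 5.6 now yields (i). A round makes at most $(L+1)\big(256(2k-1)+2\big)\le C\Lambda\log T$ oracle calls, each with at most $L\le\log_2T$ halfspaces. It also uses $O(L+1)$ matrix factorizations and $O((L+1)k)$ matrix–vector products. This proves (ii). $\blacksquare$

## AI Use Statement

This paper, including its proofs, was written by an AI model. It has not been checked by a human referee or a proof assistant.
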